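\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1.}\quad}{\hfill$\square$\par\medskip}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Vs}{\mathcal V^{\rm sq}}
\newcommand{\Vr}{\mathcal V^{\rm rect}}

\title{The least action for mixing by cellular flows of bounded wavenumber}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the kinetic action needed to reduce the mix-norm of a scalar in the unit square by a factor $r\le 1/2$ in time $t_f$, when the velocity is a controlled combination of cellular flows of wavenumber at most $N$, with $N\ge5$. The initial scalar is bounded, nonconstant and bounded below by a positive number. If all $N^2$ flows with rectangular cells are available, we prove that the least action is comparable to $t_f^{-1}(1+N^{-1}\log(1/r))^2$, with constants depending only on the initial scalar. Thus a bounded action mixes to a scale exponentially smaller than the smallest eddy. For the $N$ flows with square cells used by Hu, Lai and Wu, the same law holds as $r\to0$ for each fixed $N$, and it holds for all $r\le1/2$ if $N$ is replaced by $N^{1-\epsilon}$ in the upper bound. We also construct a single protocol, switching between these flows at speed at most one, that mixes all $H^1$ data at an exponential rate proportional to $N$. This order is optimal. The proofs cancel cell averages exactly by a topological argument, and use a multigrid cycle in which alternating projections terminate after one step.
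\end{abstract}

\section{Introduction}

This paper addresses the cost of stirring a passive scalar with finitely many cellular flows. Two resources limit a stirring device: its kinetic energy, and the size of the smallest eddy it can produce. We ask how well a scalar can be mixed when both are prescribed.

Much is known when the second limitation is absent. Under a bound on the energy alone, a scalar can be mixed perfectly in finite time \cite{depauw,lunasin,yz}. These constructions use cells as small as the structures they create, and the corresponding optimization problem appears to be ill-posed \cite{eib}. Under a bound on the enstrophy, the mix-norm decays at most exponentially \cite{cdl,seis,ikx}, and exponential decay is attained \cite{yz,acm,ez}. On the torus, exponential mixing is also known for random flows with a few Fourier modes \cite{bczg,cooperman,nfs}. Shrinking such a flow by a factor $N$ at fixed speed multiplies its rate by $N$ for data having the same small period. This says nothing about general data, whose large-scale variations are expected to decay slowly under small eddies \cite{hv}. See also \cite{bz} for flows in which strong stretching coexists with slow mixing.

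In the control literature, the amplitudes of a few prescribed flows are usually optimized numerically (e.g., \cite{mathew,hlzz}). Hu, Lai and Wu \cite{hlw} posed this task as a least action problem with a terminal inequality. They proved feasibility by combining averaging along streamlines with von Neumann's alternating projections, and left mixing rates and control costs open. The qualitative result was extended to other domains in \cite{general}. Here we estimate the cost from above and below, jointly in the mixing level and in the number of flows.

\subsection{The least action problem}

Let $\Omega=(0,1)^2$ have boundary $\Gamma$, let $\nabla^\perp=(-\partial_2,\partial_1)$, and set
\[
H_{kl}(x)=\sin(k\pi x_1)\sin(l\pi x_2),\qquad b_i=\frac1{i\pi}\nabla^\perp H_{ii}.
\]
The flow $\nabla^\perp H_{kl}$ is incompressible, is tangent to $\Gamma$, and has $k\times l$ cells. We consider the velocity spaces
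\[
\Vs_N=\operatorname{span}\{b_1,\dots,b_N\}\ \subset\
\Vr_N=\operatorname{span}\{\nabla^\perp H_{kl}:1\le k,l\le N\}.
\]
The first has $N$ inputs and is the space used in \cite{hlw}. The second has $N^2$ inputs and contains every sine mode up to wavenumber $N$.

The mix-norm is the norm of $\X=(H^1(\Omega))'$, and $\bar\theta_0$ denotes the mean of $\theta_0$. Given one of the two spaces $\mathcal V$, the problem is
\begin{align}
\inf_{v\in L^2(0,t_f;\mathcal V)}\quad &J(v)=\frac12\int_0^{t_f}\!\!\int_\Omega\theta|v|^2\,dx\,dt,\label{cost}\\
\text{subject to}\quad&\partial_t\theta+v\cdot\nabla\theta=0,\qquad\theta(0)=\theta_0,\label{transport}\\
&\|\theta(t_f)-\bar\theta_0\|_\X\le r\|\theta_0-\bar\theta_0\|_\X.\label{terminal}
\end{align}
We denote its value by $J_N^{\rm sq}(r)$ or $J_N^{\rm rect}(r)$. Our bounds on these values assume that
\begin{equation}\tag{A}
\theta_0\in L^\infty(\Omega)\ \text{is nonconstant and}\ \operatorname{ess\,inf}\theta_0>0.
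\end{equation}
Under (A), for $N\ge5$ and $0<r\le1/2$, our main result is
\begin{equation}\label{law}
J_N^{\rm rect}(r)\asymp\frac1{t_f}\Big(1+\frac{\log(1/r)}N\Big)^2,
\end{equation}
with constants depending only on $\theta_0$. The two terms correspond to the two regimes described above, namely mixing in finite time and exponential mixing. The crossover is at $r=e^{-N}$, far below the eddy size $1/N$. For square cells we obtain \eqref{law} in the limit $r\to0$ at fixed $N$, and for all $r\le1/2$ with $N^{1-\epsilon}$ in place of $N$ in the upper bound. We also show that the best exponential rate at unit energy is of order $N$ in both spaces.

\subsection{Control design by exact cancellation}

Eddies of size comparable to $1/N$ can mix the content of each cell of a grid at a rate of order $N$, but in doing so they leave the cell averages unchanged. Any residue in these averages survives, so the large scales must be removed with an accuracy exponential in $N$ or better. We make the residue vanish exactly, in two ways.

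With rectangular cells we follow the dyadic scheme of Yao and Zlato\v s \cite{yz}, who turn each cell until its halves have equal averages. Flows of bounded wavenumber cannot turn the cells independently. We therefore retain a definite contrast inside every cell, and use it to solve all the coupled equations at once by the Poincar\'e--Miranda theorem.

With square cells we return to the alternating projections of \cite{hlw}, but project onto functions that are constant on the cells of a grid. Five cellular flows can move a grid to a position in which it is exactly independent of itself. The product of the two associated projections is then the mean. Repeating this at successive scales gives a protocol with the structure of a multigrid W-cycle \cite{hackbusch}.

Both designs need an exponential mixer for a single cell with walls. We obtain one by the two-point method of \cite{dkk,bbps,bczg,cooperman}.

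\subsection{Organization}

Section~\ref{sec:results} states the theorems and proves the lower bounds. Sections~\ref{sec:square} and \ref{sec:rect} construct the controls for square and rectangular cells, and Section~\ref{sec:conclusion} lists what remains open. Two propositions on the flows $b_1,\dots,b_5$ are proved in the Appendix.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $N$, $r$ or $t_f$ unless this is indicated. The $L^2(\Omega)$ inner product is $(\cdot,\cdot)$, the flow of a steady field $X$ is $e^{tX}$, and $\sigma(x)=(1,1)-x$ is the half turn of $\Omega$.

\section{Bounds on the action and the mixing rate}\label{sec:results}

The \emph{length} of a control is $\ell(v)=\int_0^{t_f}\|v(t)\|_{L^2}\,dt$. A \emph{switching control} is a piecewise constant control whose value at each time is a multiple of a single $b_i$.

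\begin{theorem}[Rectangular cells]\label{thm:rect}
Assume {\rm(A)}. There are $c,C>0$, depending only on $\theta_0$, such that for all $N\ge5$, $0<r\le1/2$ and $t_f>0$,
\[
c\Big(1+\frac{\log(1/r)}N\Big)^2\le t_f\,J^{\rm rect}_N(r)\le C\Big(1+\frac{\log(1/r)}N\Big)^2.
\]
\end{theorem}

\begin{theorem}[Square cells]\label{thm:sq}
Assume {\rm(A)} and let $0<\epsilon<1$. For all $N\ge5$, $0<r\le1/2$ and $t_f>0$,
\begin{equation}\label{sq1}
c\Big(1+\frac{\log(1/r)}N\Big)^2\le t_f\,J^{\rm sq}_N(r)\le C_\epsilon\Big(1+\frac{\log(1/r)}{N^{1-\epsilon}}\Big)^2.
\end{equation}
Moreover, for every $N\ge5$,
\begin{equation}\label{sq2}
\frac c{N^2}\le\liminf_{r\to0}\frac{t_f\,J^{\rm sq}_N(r)}{\log^2(1/r)}\le\limsup_{r\to0}\frac{t_f\,J^{\rm sq}_N(r)}{\log^2(1/r)}\le\frac C{N^2}.
\end{equation}
Here $c,C$ depend only on $\theta_0$, and $C_\epsilon$ depends only on $\theta_0$ and $\epsilon$.
\end{theorem}

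The controls in these two theorems may depend on $\theta_0$. Those in the next theorem do not.

\begin{theorem}[Controls independent of the data]\label{thm:universal}
Let $N\ge5$.
\begin{enumerate}
\item[\rm(i)] For $0<\epsilon<1$, $0<r\le1/2$ and $t_f>0$, there is a switching control in $\Vs_N$ of length at most $C_\epsilon(1+N^{\epsilon-1}\log(1/r))$, using at most $5\log N$ of the flows, such that
\[
\|\theta(t_f)-\bar\theta_0\|_\X\le r\|\theta_0-\bar\theta_0\|_{H^1}\qquad\text{for all }\theta_0\in H^1(\Omega).
\]
\item[\rm(ii)] There is a switching control $v\colon[0,\infty)\to\Vs_N$ with $|v|\le1$ such that
\[
\|\theta(t)-\bar\theta_0\|_\X\le C_Ne^{-cNt}\|\theta_0-\bar\theta_0\|_{H^1}\qquad\text{for all }t\ge0,\ \theta_0\in H^1(\Omega).
\]
\end{enumerate}
Here $c$ is absolute, $C_\epsilon$ depends only on $\epsilon$, and $C_N$ depends only on $N$.
\end{theorem}

\begin{remark}
Fix $\theta_0$ satisfying {\rm(A)}, the time $t_f$, and a sufficiently large action budget. By Theorem~\ref{thm:rect}, the smallest $N$ with which rectangular cells reach the level $r$ is comparable to $\log(1/r)$. For $H^1$ data, Theorem~\ref{thm:universal}{\rm(i)} with $\epsilon=1/2$ and $N\asymp\log^2(1/r)$ shows that $O(\log\log(1/r))$ flows with square cells suffice as $r\to0$.
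\end{remark}

The bounds on the action reduce to bounds on the length. Indeed, the Cauchy--Schwarz inequality gives
\[
J(v)\ge\frac{\operatorname{ess\,inf}\theta_0}{2t_f}\,\ell(v)^2.
\]
Conversely, a piecewise constant control can be reparametrized to have constant $L^2$ norm on $[0,t_f]$ without changing its length or final state. It then satisfies $J(v)\le\|\theta_0\|_{L^\infty}\ell(v)^2/(2t_f)$.

The lower bounds follow from the known enstrophy estimate \cite{cdl,seis,ikx}, whose short proof we recall. It also shows that the order of the rate in Theorem~\ref{thm:universal}(ii) cannot be improved, even for one datum and with rectangular cells.

\begin{proposition}\label{prop:lower}
Let $\theta_0\in L^2(\Omega)$ be nonconstant. There are $c,C>0$, depending only on $\theta_0$, such that every control in $\Vr_N$ satisfies
$\|\theta(t_f)-\bar\theta_0\|_\X\ge c\,e^{-CN\ell(v)}$.
\end{proposition}

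\begin{proof}
Let $X_t$ be the flow and $L=\int_0^{t_f}\|\nabla v\|_{L^2}dt\le CN\ell(v)$. If $m$ is the maximal function of $|\nabla v|1_\Omega$, then $\|m\|_{L^2}\le C\|\nabla v\|_{L^2}$ and $|v(x)-v(y)|\le C|x-y|(m(x)+m(y))$. Integration along trajectories gives a function $G$ with $\|G\|_{L^2}\le CL$ and
\[
|X_{t_f}(x)-X_{t_f}(y)|\ge|x-y|\,e^{-G(x)-G(y)}.
\]
Put $q=\theta_0-\bar\theta_0$, and fix a Lipschitz $\varphi$ with $|\varphi|\le1$ and $(q,\varphi)=2\delta>0$. The set $E=\{G\le\Lambda L\}$ satisfies $|\Omega\setminus E|\le C\Lambda^{-2}$. On $X_{t_f}(E)$ the function $\varphi\circ X_{t_f}^{-1}$ has Lipschitz constant at most $e^{2\Lambda L}\operatorname{Lip}\varphi$. Extend it to $\tilde\varphi$ on $\Omega$ with the same constant and $|\tilde\varphi|\le1$. For $\Lambda$ large depending only on $\theta_0$,
\[
(\theta(t_f)-\bar\theta_0,\tilde\varphi)\ge2\delta-2\|q\|_{L^2}|\Omega\setminus E|^{1/2}\ge\delta.
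\]
Since $\|\tilde\varphi\|_{H^1}\le Ce^{2\Lambda L}$, the claim follows.
\end{proof}

Suppose that (A) and \eqref{terminal} hold with $r\le1/2$. Proposition~\ref{prop:lower} gives $\log(1/r)\le C+CN\ell(v)$. Testing \eqref{transport} against $H^1$ functions gives $\|\theta(t_f)-\theta_0\|_\X\le\|\theta_0\|_{L^\infty}\ell(v)$, so $\ell(v)\ge c$. Hence $1+N^{-1}\log(1/r)\le C\ell(v)$. This proves all the lower bounds in Theorems~\ref{thm:rect} and \ref{thm:sq}.

\section{Multigrid control design with square cells}\label{sec:square}

Let $\G$ be the group of maps given by words
\[
g=e^{t_nb_{i_n}}\circ\dots\circ e^{t_1b_{i_1}},\qquad i_j\in\{1,\dots,5\},\quad t_j\in\mathbb R.
\]
The \emph{duration} of a word is $\sum_j|t_j|$. Since $|b_i|\le1$, a word is realized by a switching control of speed at most one whose length is at most the duration.

Write $S_gf=f\circ g^{-1}$. Let $\mathcal Q_M$ be the grid of $M^2$ squares of side $1/M$, and let $P_M$ replace a function by its average on each of them. In particular $P_1\theta_0=\bar\theta_0$. For a random area-preserving map $\Phi$, define
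\[
\err_M(\Phi)=\sup_{\|f\|_{L^\infty},\|h\|_{L^\infty}\le1}\Big(\E\big|\big((S_\Phi-P_M)f,h\big)\big|^2\Big)^{1/2}.
\]
Our design has two components.

\begin{proposition}[Exact independence]\label{prop:indep}
For every even $K$ there is $\Psi_K\in\G$ such that $|\Psi_K(Q)\cap Q'|=|Q||Q'|$ for all $Q,Q'\in\mathcal Q_K$. Equivalently, $P_KS_{\Psi_K}P_K=P_1$.
\end{proposition}

\begin{proposition}[Mixing in one cell]\label{prop:cell}
There are absolute constants $L_0,\lambda,C>0$ and a random word of duration at most $L_0$ such that the composition $\Phi_n$ of $n$ independent copies satisfies $\err_1(\Phi_n)\le Ce^{-\lambda n}$.
\end{proposition}

The proofs are in Appendices~\ref{app:indep} and \ref{app:cell}. We put $\Psi_1=\mathrm{id}$ and let $L_K$ be the duration of a word for $\Psi_K$.

Both components can be run in all cells of a grid at once. For a word $g$, let $g^{(M)}$ be obtained by replacing each $e^{tb_i}$ with $e^{(t/M)b_{iM}}$. Its duration is that of $g$ divided by $M$. On $\mathbb R^2$ we have $g^{(M)}(x)=M^{-1}g(Mx)$, and $g$ commutes with the reflections in the lines $x_1\in\mathbb Z$ and $x_2\in\mathbb Z$. Hence each $Q\in\mathcal Q_M$ is the image of $\Omega$ under a similarity $\iota_Q$, independent of $g$, with $g^{(M)}\circ\iota_Q=\iota_Q\circ g$. Summing over the cells, and using Minkowski's inequality for the second relation, we get
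\begin{equation}\label{scaled}
P_{KM}S_{\Psi_K^{(M)}}P_{KM}=P_M,\qquad \err_M(\Phi_n^{(M)})\le Ce^{-\lambda n}.
\end{equation}

The next lemma shows that passing to a coarser grid creates no error of its own.

\begin{lemma}\label{lem:double}
If $\Phi$ and $\Phi'$ are independent, then
\[
\err_M\big(\Phi'\circ\Psi_K^{(M)}\circ\Phi\big)\le\err_{KM}(\Phi')+\err_{KM}(\Phi).
\]
\end{lemma}

\begin{proof}
Put $P=P_{KM}$ and $U=S_{\Psi_K^{(M)}}$. By \eqref{scaled},
\[
\big((S_{\Phi'}US_\Phi-P_M)f,h\big)=\big((S_{\Phi'}-P)US_\Phi f,h\big)+\big((S_\Phi-P)f,U^*Ph\big).
\]
The operators $U$, $U^*$, $S_\Phi$ and $P$ do not increase the $L^\infty$ norm. Estimate the first term conditionally on $\Phi$, and the second directly.
\end{proof}

\begin{lemma}\label{lem:norm}
For every random area-preserving $\Phi$ and every $f$ with $\|f\|_{L^\infty}\le1$,
\[
\E\|(S_\Phi-P_M)f\|_\X+\E\|S_\Phi-P_M\|_{H^1\to\X}\le C\err_M(\Phi)^{1/3}.
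\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the Neumann eigenfunctions of $I-\Delta$ with eigenvalue at most $\Lambda$. There are at most $C\Lambda$ of them, and after $L^2$ normalization they are bounded by $2$. The operator $T=S_\Phi-P_M$ has norm at most $2$ on $L^2$, and $\|(I-\Pi)h\|_{L^2}\le\Lambda^{-1/2}\|h\|_{H^1}$. Thus
\[
\|Tf\|_\X\le\|\Pi Tf\|_{L^2}+2\Lambda^{-1/2},\qquad
\|T\|_{H^1\to\X}\le\|\Pi T\Pi\|_{\rm HS}+4\Lambda^{-1/2},
\]
where HS denotes the Hilbert--Schmidt norm. With $\rho=\err_M(\Phi)\le2$, the first terms on the right have expectations at most $C\Lambda^{1/2}\rho$ and $C\Lambda\rho$. Take $\Lambda=\rho^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sq} and \ref{thm:universal}]
\emph{Step 1: the cycle.} Fix an even $K\ge4$ with $K^\epsilon\ge2$, and let $m\ge0$ satisfy $5K^m\le N<5K^{m+1}$. Define
\[
\Theta_m=\Phi_n^{(K^m)},\qquad\Theta_j=\Theta'_{j+1}\circ\Psi_K^{(K^j)}\circ\Theta_{j+1}\quad(0\le j<m),
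\]
where $\Theta'_{j+1}$ is an independent copy of $\Theta_{j+1}$. The map $\Theta_0$ uses only the flows $b_{iK^j}$ with $i\le5$ and $j\le m$. There are at most $5(m+1)\le5\log N$ of these. By \eqref{scaled} and Lemma~\ref{lem:double}, $\err_1(\Theta_0)\le C2^me^{-\lambda n}$. Its duration is at most
\[
L_K\sum_{j<m}(2/K)^j+L_0n(2/K)^m.
\]
Given $0<\rho\le1/2$, we can choose $n\le C(m+\log(1/\rho))$ so that $\err_1(\Theta_0)\le\rho$. Since $m(2/K)^m\le1$ and $(2/K)^m\le5KN^{\epsilon-1}$, the duration is then at most $C_\epsilon(1+N^{\epsilon-1}\log(1/\rho))$.

Take $\rho=cr^3$. For a small absolute $c$, Lemma~\ref{lem:norm} provides a realization with $\|S_{\Theta_0}-P_1\|_{H^1\to\X}\le r$. This is Theorem~\ref{thm:universal}(i). For small $c$ depending on $\theta_0$, it provides a realization satisfying \eqref{terminal}. This gives the upper bound in \eqref{sq1}.

\emph{Step 2: two grids.} Let $M$ be the largest power of two not exceeding $N/5$. With independent factors, the map $\Phi_n'^{(M)}\circ\Psi_M\circ\Phi_n^{(M)}$ has $\err_1\le Ce^{-\lambda n}$ and duration at most $L_M+2L_0n/M$. As in Step 1, \eqref{terminal} can be met with length at most $L_M+CN^{-1}\log(1/r)$. Letting $r\to0$ gives the upper bound in \eqref{sq2}.

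\emph{Step 3: infinite horizon.} Keep this $M$. For $k=0,1,2,\dots$, run an independent copy of $\Phi_{2^k}^{(M)}$ and then $\Psi_M$, at speed at most one. Insert rests so that each random word takes exactly the time $L_0/M$. Stage $k$ ends at
\[
t_k=(2^{k+1}-1)L_0/M+(k+1)L_M.
\]
If $k\ge1$ and $t_k\le t<t_{k+1}$, the flow map $X_t$ contains the random factors of stages $k-1$ and $k$, separated by $\Psi_M$. Composition on either side with maps independent of these factors does not increase $\err_1$. Hence $\err_1(X_t)\le Ce^{-\lambda2^{k-1}}$. For $k$ large depending on $N$, we have $t_{k+1}\le2^{k+3}L_0/M$. Since $M\ge N/10$, Lemma~\ref{lem:norm} gives an absolute $c>0$ such that
\[
\E\|S_{X_t}-P_1\|_{H^1\to\X}\le C_Ne^{-2cNt}.
\]
Fix a realization for which $\sum_{j\in\mathbb N}e^{cNj}\|S_{X_j}-P_1\|_{H^1\to\X}$ is finite. As $|\nabla v|\le CN$, transport over a time at most one has norm at most $e^{CN}$ on $\X$. This extends the bound from integer times to all times and proves Theorem~\ref{thm:universal}(ii).
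\end{proof}

\section{Exact equalization with rectangular cells}\label{sec:rect}

The cycle above visits the finest grid $2^m$ times, which causes the loss $N^\epsilon$. With rectangular cells one visit is enough, by the following result.

\begin{proposition}[Exact equalization]\label{prop:equal}
Let $q\in L^\infty(\Omega)$ be nonzero with mean zero. There are $c,C>0$, depending only on $q$, with the following property. For every $N\ge5$ there are an integer $M\in[cN,N/5]$ and a piecewise constant control in $\Vr_N$, of length at most $C$, whose flow map $Y$ satisfies $P_MS_Yq=0$.
\end{proposition}

We use two standard facts here and in the Appendix. The first is the Poincar\'e--Miranda theorem: a continuous $f\colon[-1,1]^p\to\mathbb R^p$ has a zero if each $f_\nu$ is positive on one of the faces $s_\nu=\pm1$ and negative on the other. The second is that $|g^{-1}(B)\triangle\tilde g^{-1}(B)|$ is small when the area-preserving maps $g,\tilde g$ are close in measure, with a modulus depending only on the measurable set $B$. This follows by approximating $1_B$ in $L^1$ by a continuous function.

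\subsection{Turning the cells by different amounts}\label{sec:turn}

Write $H=H_{11}$. For $0<h<1$, the streamline $\{H=h\}\cap\Omega$ is a closed orbit of $\nabla^\perp H$. The substitution $\cos\pi x_1=\sqrt{1-h^2}\sin\alpha$ shows that half its period is
\[
\omega(h)=\frac2{\pi^2}\int_0^{\pi/2}\frac{d\alpha}{\sqrt{\cos^2\alpha+h^2\sin^2\alpha}}.
\]
The function $\omega$ is smooth on $(0,1]$, and
\begin{equation}\label{omega}
\omega(h)\le C\log(e/h),\qquad|\omega'(h)|\le C/h.
\end{equation}
The map $\sigma$ commutes with the flow and acts on each closed orbit as an involution without fixed points. Hence the time-one map of $\omega(H)\nabla^\perp H$ is $\sigma$. This way of turning a square is taken from \cite{yz}. Cutting $\omega$ off near $h=0$ and rescaling shows that the half turn of any rectangle agrees, outside a set of arbitrarily small area, with the time-one map of a smooth stream function compactly supported in that rectangle.

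A \emph{tiling} is a partition of $\Omega$ into an $M_1\times M_2$ array of congruent rectangles with $1/4\le M_1/M_2\le4$. Its \emph{order} is $M=\max(M_1,M_2)$. In the coordinates $y=(M_1x_1,M_2x_2)$ the tiles are unit squares. Let $R^t$ be the flow of $\omega(|H(y)|)\nabla_y^\perp H(y)$. It preserves area and every tile, and $R^1$ is the half turn of each tile.

\begin{lemma}\label{lem:turn}
There are absolute constants $\beta,C>0$ with the following property. For every tiling of order $M\le N/3$ there is a linear map from vectors $\tau=(\tau_D)$, indexed by the tiles, to fields $v_\tau\in\Vr_N$, such that whenever all $\tau_D\in[0,1]$:
\begin{enumerate}
\item[\rm(a)] $\|v_\tau\|_{L^2}\le C/M$, and $e^{v_\tau}$ preserves every tile;
\item[\rm(b)] if $\|q\|_{L^\infty}\le1$ and $D'$ is the left, right, upper or lower half of a tile $D$, then the averages over $D'$ of $q\circ e^{-v_\tau}$ and $q\circ R^{-\tau_D}$ differ by at most $C(M/N)^\beta$.
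\end{enumerate}
\end{lemma}

\begin{proof}
We work in the coordinates $y$. Regard $\tau$ as a function constant on each tile, extended to be even and $2M_i$-periodic in $y_i$. Put
\[
\phi=\tau\int_0^1\omega(s|H|)\,ds,\qquad F=\nabla(H\phi)=\tau\,\omega(|H|)\nabla H.
\]
The last identity holds in distributions, because $H\phi$ is continuous and vanishes on the grid lines. By \eqref{omega}, $\phi$ and $F$ are bounded by $C\log(e/|H|)$, and inside the tiles their gradients are bounded by $C/|H|$. It follows that, for every tile $D$ and $z\in\mathbb R^2$,
\begin{equation}\label{modulus}
\|\phi(\cdot-z)-\phi\|_{L^2(D)}+\|F(\cdot-z)-F\|_{L^2(D)}\le C|z|^{1/16}.
\end{equation}
Indeed, only small $z$ need be considered. The differences are at most $C|z|^{1/2}$ where $|H|\ge|z|^{1/2}$. The rest of $D$ has area at most $C|z|^{1/4}$, and there we use the uniform local $L^4$ bounds.

Fix a real radial Schwartz function $\chi$ whose Fourier transform equals one for $|\xi|\le5$ and zero for $|\xi|\ge6$. Let $\delta=3M/N\le1$ and $\chi_\delta=\delta^{-2}\chi(\cdot/\delta)$, so that $\chi_\delta*H=H$. Define
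\[
\psi=H\,(\chi_\delta*\phi),\qquad v_\tau=(M_1M_2)^{-1}\nabla_x^\perp\psi.
\]
In the coordinates $y$ this field is $\nabla_y^\perp\psi$. The function $\psi$ is odd and $2M_i$-periodic in $y_i$, with frequencies $|\xi_i|\le6/\delta+\pi\le\pi N/M$. Hence $v_\tau\in\Vr_N$. Since $\psi$ vanishes on the grid lines, the flow preserves every tile.

Next we write
\[
\nabla\psi(y)-\chi_\delta*F(y)=\int k(y,z)\phi(y-z)\,dz,
\]
where
\[
k(y,z)=\chi_\delta(z)\nabla H(y)+\big(H(y)-H(y-z)\big)\nabla\chi_\delta(z).
\]
We have $\int k(y,z)\,dz=0$ and $|k(y,z)|\le C(|\chi_\delta(z)|+|z||\nabla\chi_\delta(z)|)$. So $\phi(y-z)$ can be replaced by $\phi(y-z)-\phi(y)$, and \eqref{modulus} gives
\begin{equation}\label{fielderror}
\|\nabla\psi-F\|_{L^2(D)}\le C\delta^{1/16}.
\end{equation}
In particular $\|\nabla\psi\|_{L^2(D)}\le C$. Returning to the coordinates $x$ proves (a).

For (b) we may assume that $\delta$ is small. Let $Y(t)$ be the trajectory of $\nabla^\perp\psi$ from $y\in D$, let $Z(t)=R^{t\tau_D}(y)$, and put $\eta=\delta^{1/32}$. By \eqref{fielderror} and preservation of area,
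\[
\int_0^1|\nabla\psi-F|(Y(t))\,dt\le\eta
\]
outside a set of starting points of area $C\eta$. Suppose also that $|H(y)|\ge h$, where $\eta^{1/2}\le h\le1$. This excludes a further area $Ch^{1/2}$. Since $F^\perp\cdot\nabla H=0$, we have $|H(Y(t))-H(y)|\le C\eta\le h/2$. By \eqref{omega}, $Y$ therefore solves
\[
\dot Y=\tau_D\,\omega(|H(y)|)\nabla^\perp H(Y)
\]
up to an error whose norm in $L^1(0,1)$ is at most $C\eta/h$. The curve $Z$ solves this equation exactly, and its right side has Lipschitz constant at most $C\log(e/h)$. Gronwall's inequality gives $|Y(1)-Z(1)|\le C\eta h^{-C_1}$ with an absolute $C_1\ge1$.

Take $h=\eta^{1/(2C_1)}$. If exactly one of $Y(1)$ and $Z(1)$ lies in $D'$, then either $y$ was excluded or $Z(1)$ is within $C\eta^{1/2}$ of a midline of $D$. All such $y$ together have area at most $C\delta^\beta$ for an absolute $\beta>0$. This proves (b).
\end{proof}

\subsection{Cancelling the cell averages}

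\begin{proof}[Proof of Proposition~\ref{prop:equal}]
Normalize $\|q\|_{L^\infty}=1$. Let $\mathcal T_0=\{\Omega\}$, and obtain $\mathcal T_{j+1}$ by halving each tile of $\mathcal T_j$, with a vertical cut for even $j$ and a horizontal cut for odd $j$. Thus $\mathcal T_{2m}=\mathcal Q_{2^m}$. Call a function \emph{$(j,a)$-balanced} if its average is zero on every tile of $\mathcal T_j$ and has modulus at least $a$ on every tile of $\mathcal T_{j+1}$.

\emph{Step 1: an initial contrast.} On some dyadic grid the averages of $q$ are not all zero. Moving the cells with the larger averages into the left half of $\Omega$ makes the average there positive. This rearrangement is a product of exchanges of adjacent cells, each effected by the half turn of their union. Approximate these half turns by smooth flows, and then truncate the sine series of their stream functions. We obtain $N_0$, $a_0>0$, and a fixed piecewise constant control in $\Vr_{N_0}$ after which the scalar is $(0,a_0)$-balanced.

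\emph{Step 2: refinement.} Suppose that the scalar is $(j,a)$-balanced. We take $j$ even, since for odd $j$ one only exchanges the axes. On $D\in\mathcal T_j$ the averages over the left and right halves are $a_D$ and $-a_D$, with $|a_D|\ge a$. We use two tilings: $\mathcal T_{j+1}$, and the tiling $\mathcal T'$ by the upper and lower halves of the tiles $D$. Their orders lie between $2^{j/2}$ and $2^{j/2+2}$. Assume $2^{j/2+2}\le N/3$, and let
\[
\varepsilon_j=C(2^{j/2}/N)^\beta
\]
bound the error in Lemma~\ref{lem:turn}(b) for both. Assume also that $a>3\varepsilon_j$.

For a tile of $\mathcal T_{j+1}$, the difference between the upper and lower averages after transport by $R^\tau$ is continuous in $\tau$ and takes opposite values at $0$ and $1$. Choose a zero for each tile and apply Lemma~\ref{lem:turn}. Then apply the lemma to $\mathcal T'$, with $\tau=1$ on the upper halves and $\tau=0$ on the lower halves. After these two moves the averages on the four quarters of $D$ are, respectively,
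\[
\begin{pmatrix}a_D&-a_D\\a_D&-a_D\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}-a_D&a_D\\a_D&-a_D\end{pmatrix},
\]
with errors at most $\varepsilon_j$ and $2\varepsilon_j$ in each entry.

The third move depends on $s\in[-1,1]^{\mathcal T_j}$. Apply the lemma to $\mathcal T'$ with $\tau=\max(s_D,0)$ on the upper half of $D$ and $\tau=\max(-s_D,0)$ on its lower half. Let $f_D(s)$ be the resulting average over the left half of $D$. It is continuous in $s$. Whatever the other coordinates are,
\[
|f_D(s)\mp a_D|\le3\varepsilon_j\qquad\text{if }s_D=\pm1.
\]
By the Poincar\'e--Miranda theorem there is $s$ with $f_D(s)=0$ for all $D$. All three moves preserve $D$, so the average over its right half vanishes too.

For this $s$, at least one of the two rows of $D$ has $\tau=0$. Both quarter averages in that row have modulus at least $a-3\varepsilon_j$. Since each column has average zero, the same holds in the other row. The scalar is now $(j+1,a-3\varepsilon_j)$-balanced, and the three moves have total length at most $C2^{-j/2}$.

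\emph{Step 3: summation.} We have $\sum_{j<2m}3\varepsilon_j\le C(2^m/N)^\beta$. Choose $c_0\le1/12$, depending on $a_0$, so that this is at most $a_0/2$ whenever $2^m\le c_0N$. If $N\ge\max(N_0,1/c_0)$, take the largest such $m$. Step 2 then applies for $j=0,\dots,2m-1$ and makes all averages on $\mathcal Q_M$ vanish, where $M=2^m\ge c_0N/2$. The total length is at most that of Step 1 plus $C\sum_j2^{-j/2}$. For the finitely many remaining $N\ge5$, take $M=1$ and the zero control.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
Only the upper bound remains. Apply Proposition~\ref{prop:equal} to $q=\theta_0-\bar\theta_0$, and then run $\Phi_n^{(M)}$, which uses wavenumbers at most $5M\le N$. Since $P_MS_Yq=0$, Lemma~\ref{lem:norm} and \eqref{scaled} give
\[
\E\big\|S_{\Phi_n^{(M)}}S_Yq\big\|_\X\le Ce^{-\lambda n/3}\|q\|_{L^\infty}.
\]
For a suitable $n\le C\log(1/r)$, some realization satisfies \eqref{terminal}. The total length is at most $C+L_0n/M\le C(1+N^{-1}\log(1/r))$.
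\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $N\ge5$ and data satisfying (A), we have determined the least action with rectangular cells up to constants, uniformly in the wavenumber and in the mixing level $r\le1/2$. With either family of flows, the best exponential rate at unit energy is of order $N$. Under suitable control, the asymptotic rate is therefore set by the smallest eddy rather than by the size of the container.

Some questions remain. We have not removed the factor $N^\epsilon$ in \eqref{sq1} or in Theorem~\ref{thm:universal}(i), and we give no upper bounds for $N\le4$. The constants in the upper bounds come from compactness and are not explicit. Finally, the controls rely on exact cancellations, and we have not studied their sensitivity to input errors or to diffusion.

\section{Appendix}

\subsection{The group generated by five cellular flows}\label{app:group}

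We regard $\G$ as a subgroup of the $C^1$ diffeomorphisms of $\mathbb R^2/(2\mathbb Z)^2$, with closure $\overline\G$. Its elements preserve area, $\Omega$ and each side of $\Omega$, and they commute with $\sigma$. Let $\mathcal H$ be the space of smooth functions on this torus that are odd in each variable and invariant under $\sigma$. It contains the odd extension of every $\sigma$-invariant function in $C_c^\infty(\Omega)$. The span $\mathfrak h$ of the $H_{kl}$ with $k+l$ even is dense in $\mathcal H$ for the $C^\infty$ topology.

\begin{lemma}\label{lem:lie}
The Lie algebra $\mathfrak g$ generated by $H_{11},\dots,H_{55}$ under the Poisson bracket is $\mathfrak h$.
\end{lemma}

\begin{proof}
The product formulas for sines and cosines give
\begin{equation}\label{bracket}
\frac4{\pi^2}\{H_{ab},H_{kl}\}=(al-bk)(H_{k+a,l+b}-H_{k-a,l-b})-(al+bk)(H_{k+a,l-b}-H_{k-a,l+b}).
\end{equation}
In particular $\mathfrak g\subset\mathfrak h$. Put $E^\pm_{mn}=H_{m+n,m-n}\pm H_{m-n,m+n}$, and let $e_{mn}$ be the class of $E^+_{mn}$ modulo $\mathfrak g$. Then $e_{mn}$ is even in each index, $e_{nm}=-e_{mn}$, and $e_{m0}=0$ for $|m|\le5$. For $1\le a,m,n\le5$, the bracket $\{H_{nn},H_{mm}\}$ shows that $E^-_{mn}\in\mathfrak g$. The bracket $\{H_{aa},E^-_{mn}\}$ then gives
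\[
n(e_{m+a,n}-e_{m-a,n})+m(e_{m,n+a}-e_{m,n-a})=0.
\]
Six choices of $(a,m,n)$ yield
\begin{align*}
(1,3,1)&:\ e_{41}-e_{21}+3e_{32}=0,&(2,2,1)&:\ e_{41}-2e_{32}-2e_{21}=0,\\
(1,4,2)&:\ e_{52}-e_{32}+2e_{43}-2e_{41}=0,&(2,3,2)&:\ 2e_{52}+2e_{21}-3e_{43}=0,\\
(3,3,1)&:\ e_{61}-3e_{43}-3e_{32}=0,&(1,5,1)&:\ e_{61}-e_{41}+5e_{52}=0.
\end{align*}
Write $e_{21}=35z$. The first five equations give $(e_{32},e_{41},e_{43},e_{52},e_{61})=(-7,56,40,25,99)z$, and the sixth gives $168z=0$. Hence $E_{21}^\pm\in\mathfrak g$, that is, $H_{31},H_{13}\in\mathfrak g$.

Let $\mathfrak h_d$ be the part of $\mathfrak h$ with $k,l\le d$. We have shown $\mathfrak h_3\subset\mathfrak g$. Suppose that $\mathfrak h_d\subset\mathfrak g$ with $d\ge3$. For $0<l\le d-2$ with $l+d$ even, the brackets $\{H_{11},H_{dl}\}$ and $\{H_{31},H_{d-2,l}\}$ show that $\mathfrak g$ contains
\begin{gather*}
(l-d)H_{d+1,l+1}-(l+d)H_{d+1,l-1},\\
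(3l-d+2)H_{d+1,l+1}-(3l+d-2)H_{d+1,l-1}.
\end{gather*}
The determinant is $4l(d+1)\ne0$. So $H_{d+1,l'}\in\mathfrak g$ whenever $|l'|\le d-1$ and $d+1+l'$ is even. Exchanging the variables gives the same for $H_{l',d+1}$. Finally, in $\{H_{13},H_{d,d-2}\}$ the coefficient of $H_{d+1,d+1}$ is nonzero, and the other three terms now lie in $\mathfrak g$. Thus $\mathfrak h_{d+1}\subset\mathfrak g$.
\end{proof}

The passage from brackets to flows is standard in geometric control (e.g., \cite{as,ak}). We need it with a continuous parameter.

\begin{lemma}\label{lem:path}
For $\psi\in\mathcal H$, the path $t\mapsto e^{t\nabla^\perp\psi}$, $|t|\le1$, is a uniform limit in the $C^1$ topology of continuous paths in $\G$.
\end{lemma}

\begin{proof}
Such limits form a closed group under pointwise composition, which contains the constant paths in $\overline\G$. Let $\mathfrak a$ consist of those $\psi\in\mathcal H$ all of whose multiples have the stated property. It contains $H_{11},\dots,H_{55}$ and is closed in $C^\infty$. It is a vector space by the Lie--Trotter formula $(e^{tX/n}e^{tY/n})^n\to e^{t(X+Y)}$, which holds in $C^1$ uniformly for bounded $t$. If $\psi,\varphi\in\mathfrak a$ and $g=e^{h\nabla^\perp\varphi}$, then $\psi\circ g\in\mathfrak a$, because its flow is $g^{-1}e^{t\nabla^\perp\psi}g$. Differentiating at $h=0$ gives $\{\varphi,\psi\}\in\mathfrak a$. By Lemma~\ref{lem:lie}, $\mathfrak a=\mathcal H$.
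\end{proof}

One family of such flows will be used twice. Let $D\Subset\Omega$ be a disc with center $x_D$, disjoint from $\sigma D$, and let $\zeta\in C_c^\infty(D)$ be radial about $x_D$. The \emph{twist} of amplitude $s$ rotates each $x\in D$ about $x_D$ by the angle $s\zeta(x)$, acts symmetrically on $\sigma D$, and fixes all other points of $\Omega$. It is the time-$s$ map of a stream function in $\mathcal H$.

\subsection{Exact independence}\label{app:indep}

Let $K$ be even, and write $\mathcal Q_K=(Q_i)_{i\in I}$. The half turn acts on $I$ without fixed points. Call a measurable partition $(A_i)_{i\in I}$ of $\Omega$ \emph{symmetric} if $|A_i|=K^{-2}$ and $A_{\sigma i}=\sigma A_i$ for all $i$. The following lemma adapts the approximation by exchanges of adjacent cells in \cite{bg}.

\begin{lemma}\label{lem:partition}
For every symmetric partition and every $\delta>0$, there is $g\in\G$ with $\sum_i|g(Q_i)\triangle A_i|<\delta$.
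\end{lemma}

\begin{proof}
Up to an arbitrarily small area, $(A_i)$ is the image of $(Q_i)$ under a permutation that commutes with $\sigma$ and acts on the cells of a fine grid refining $\mathcal Q_K$. Regard such permutations as signed permutations of the fine cells in the left half of $\Omega$, a change of sign meaning an application of $\sigma$.

Those permutations that can be realized setwise by elements of $\G$, up to arbitrarily small area, form a group. Two cells sharing a side are never exchanged by $\sigma$, so their union is disjoint from its image under $\sigma$. By Section~\ref{sec:turn} and Lemma~\ref{lem:path}, the group contains the simultaneous exchange of two such cells and of their images. Exchanges within the left half generate all unsigned permutations. An exchange across the vertical midline is a transposition with two sign changes. The group thus contains all signed permutations with an even number of sign changes. Every signed permutation agrees with one of these outside two fine cells, whose area is as small as we wish.
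\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
Let $\mathcal M$ be the space of matrices $(Z_{ij})_{i,j\in I}$ with zero row and column sums and $Z_{\sigma i,\sigma j}=Z_{ij}$. If $\mathbf e_i$ are the coordinate vectors of $\mathbb R^I$, then $\mathcal M$ has a basis $Z^1,\dots,Z^p$ consisting of matrices of the form
\[
(\mathbf e_i-\mathbf e_{i'})\otimes(\mathbf e_j-\mathbf e_{j'})+(\mathbf e_{\sigma i}-\mathbf e_{\sigma i'})\otimes(\mathbf e_{\sigma j}-\mathbf e_{\sigma j'}).
\]
Choose disjoint discs $D_1,\dots,D_p$, compactly contained in the left half of $\Omega$, of total area less than $K^{-4}/2$.

We construct two symmetric partitions. If $Z^\nu$ has indices $i,i',j,j'$, assign the upper and lower halves of $D_\nu$ to $A_i$ and $A_{i'}$, and its left and right halves to $B_j$ and $B_{j'}$. Treat $\sigma D_\nu$ by symmetry. So far $A_i\cap B_j$ has received an area $\alpha_{ij}=\alpha_{\sigma i,\sigma j}<K^{-4}$. Cut the rest of the left half of $\Omega$ into pieces of areas $(K^{-4}-\alpha_{ij})/2$, assign them to $A_i\cap B_j$, and extend by symmetry. Then $|A_i\cap B_j|=K^{-4}$ for all $i,j$.

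For $s\in[-1,1]^p$, let $C_s$ be the product of twists of amplitudes $s_\nu$ in the discs $D_\nu$, with nonzero profiles $0\le\zeta_\nu\le1$. Computing on each circle about the center of $D_\nu$ gives
\[
|C_s(A_i)\cap B_j|=K^{-4}+\sum_\nu c_\nu s_\nu Z^\nu_{ij},\qquad c_\nu=\frac1{2\pi}\int_{D_\nu}\zeta_\nu\,dx>0.
\]
By Lemma~\ref{lem:path}, approximate $C_s$ uniformly by a continuous family $\tilde C_s\in\G$. By Lemma~\ref{lem:partition}, choose $g_1,g_2\in\G$ carrying $(Q_i)$ close to $(A_i)$ and to $(B_i)$. Put $G_s=g_2^{-1}\tilde C_sg_1$. The matrix
\[
F(s)=\big(|G_s(Q_i)\cap Q_j|-K^{-4}\big)_{i,j}
\]
is continuous in $s$. It lies in $\mathcal M$, because $G_s$ preserves area and commutes with $\sigma$. It can be made uniformly as close as we wish to $\sum_\nu c_\nu s_\nu Z^\nu$. The Poincar\'e--Miranda theorem, applied to its coordinates in the basis $(Z^\nu)$, gives $s$ with $F(s)=0$. Take $\Psi_K=G_s$.
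\end{proof}

\subsection{Mixing in one cell}\label{app:cell}

We first find a random map that, on average, drives particles away from the walls and from one another. Let $o$ be the center of $\Omega$, and set
\[
w(x)=-2\log\sin\pi x_1-\log\sin\pi x_2.
\]
For $g\in\overline\G$ and a unit vector $u$, define
\[
a_g(x)=w(g(x))-w(x),\qquad s_g(x,u)=\log|Dg(x)u|.
\]
Since $g$ preserves each side, $\sin(\pi(g(x))_k)/\sin(\pi x_k)$ extends to a positive continuous function on $\overline\Omega$ for $k=1,2$. To see this, write the numerator as the integral of its $x_k$-derivative from the nearest side. The same formula shows that $g\mapsto a_g\in C(\overline\Omega)$ is continuous in the $C^1$ topology. The same is true of $g\mapsto s_g$.

\begin{lemma}\label{lem:drift}
There are $0<\kappa\le1$ and a random $g\in\G$ taking finitely many values such that
\begin{equation}\label{drift}
\E a_g<0\ \text{ on }\Gamma,\qquad\E[a_g-\kappa s_g]<0\ \text{ on }\overline\Omega\times S^1.
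\end{equation}
\end{lemma}

\begin{proof}
By continuity it suffices to find a law with compact support in $\overline\G$. We take the equal mixture of three random maps $g_1,g_2,g_3$.

\emph{The walls.} For $X=-b_2/(2\pi)$ we compute
\[
X\cdot\nabla w=-2\cos^2(\pi x_1)\cos(2\pi x_2)+\cos^2(\pi x_2)\cos(2\pi x_1).
\]
This function is bounded, and it equals $-1$ on the horizontal sides, corners included. On the vertical sides, every orbit of $X$ other than the midpoints converges to a corner. Hence $T^{-1}a_{e^{TX}}$ is bounded and tends to $-1$ as $T\to\infty$, locally uniformly on $\Gamma$ away from these two midpoints.

Let $g_1=e^{TX}\circ e^{\tau b_1}$ with $\tau$ uniform on $[0,1]$. Since $b_1$ moves monotonically along each vertical side and does not vanish at its midpoint, the probability that $e^{\tau b_1}x$ lies within $\delta$ of one of the two midpoints is at most $C\delta$, uniformly in $x\in\Gamma$. So for large $T$ we have $\E a_{g_1}\le-3$ outside a compact set $E\subset\Omega$, which we take to contain a neighborhood of $o$. Let $A$ bound $|a_{g_1}|$ and $|s_{g_1}|$, and put $\kappa=1/(A+1)$.

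\emph{The center.} Take a disc about $o$, contained in $E$, on which $w$ oscillates by at most one. Radial cutoffs of quadratic stream functions give a map $g_2$, equal to the identity outside this disc, for which $Dg_2(o)$ is a uniformly random rotation followed by $\operatorname{diag}(L,1/L)$. Then $|a_{g_2}|\le1$ and $\E s_{g_2}(o,u)\ge\log(L/2)$. Fix $L$ so large that $\kappa\E s_{g_2}\ge A+5$ on $U\times S^1$ for some open neighborhood $U$ of $o$.

\emph{The remaining interior.} A twist $g$ of amplitude $s$ satisfies, for $x\in D$,
\[
|Dg(x)u|=|u+sf|,\qquad f=(u\cdot\nabla\zeta(x))(x-x_D)^\perp,
\]
and a symmetric formula holds on $\sigma D$. For each $(x,u)\in(E\setminus U)\times S^1$ there is a twist with $f\ne0$, on a disc where $w$ oscillates by at most one. By compactness, there are $m$ such twists and $c_1>0$ such that at every such $(x,u)$ one of them has $|f|\ge c_1$. Let $g_3$ be one of these twists chosen uniformly, with $s$ uniform on $[-L',L']$. Projection onto the longer of the vectors $u$ and $L'f$ gives
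\[
\frac12\int_{-1}^1\log|u+tL'f|\,dt\ge\log\max(1,L'|f|)-1.
\]
Hence $\E s_{g_3}\ge-1$ everywhere, and $\E s_{g_3}\ge m^{-1}\log(c_1L')-1$ over $E\setminus U$. Also $|a_{g_3}|\le1$.

Now consider $\sum_{k=1}^3\E[a_{g_k}-\kappa s_{g_k}]$. Outside $E$ it is at most $(-3+\kappa A)+(1+\kappa)=-1$. Over $U$ it is at most $(A+1)+(1-A-5)+2=-1$. Over $E\setminus U$ it is negative once $L'$ is large. Finally, $a_{g_2}$ and $a_{g_3}$ vanish on $\Gamma$. This proves \eqref{drift}.
\end{proof}

We use Harris' theorem in the form given in \cite{hm}. Suppose that a Markov operator $\mathcal P$ satisfies $\mathcal P\mathbf V\le\gamma\mathbf V+B$ for some $\mathbf V\ge0$ and $\gamma<1$. Suppose also that its transition probabilities from $\{\mathbf V\le\Lambda\}$ dominate a common nonzero measure, for some $\Lambda>2B/(1-\gamma)$. Then it has a unique invariant probability $\mu$, and for some $c,C>0$ and all bounded $F$,
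\begin{equation}\label{harris}
\Big|\mathcal P^nF-\int F\,d\mu\Big|\le Ce^{-cn}(1+\mathbf V)\sup|F|.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
Modify the law in Lemma~\ref{lem:drift} as follows. With a small probability take the identity, and with the same probability take $e^{tb_i}$, where $i\in\{1,\dots,5\}$ and $t\in[-1,1]$ are uniform. The inequalities \eqref{drift} persist. The resulting words $g$ have bounded duration and bounded $C^2$ norm. Consider the Markov operator $\mathcal PF(x,y)=\E F(gx,gy)$ on
\[
\mathcal Z=\{(x,y)\in\Omega^2:\ x,\ y,\ \sigma x,\ \sigma y\ \text{are distinct}\}.
\]
This set is invariant and has full measure. It is connected, being the complement in $\Omega^2$ of four planes of codimension two. Lebesgue measure is invariant under $\mathcal P$.

\emph{Drift.} For small $p>0$, put $W=e^{pw}\ge1$ and $V(x,y)=W(x)|x-y|^{-p\kappa}$. With $u=(y-x)/|y-x|$,
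\[
\log\frac{V(gx,gy)}{V(x,y)}=p\big(a_g(x)-\kappa s_g(x,u)+O(|x-y|)\big).
\]
Use \eqref{drift} and the inequality $e^t\le1+t+t^2$ for $|t|\le1$. For small $p$, they show that the expectation of $W$ contracts by a factor $\gamma_0<1$ near $\Gamma$, and that the expectation of $V$ does so near the diagonal. Away from these sets, $W\le C$ and $V\le CW(x)$, respectively. Thus
\[
\E W(gx)\le\gamma_0W(x)+C,\qquad\E V(gx,gy)\le\gamma_0V(x,y)+CW(x).
\]
Since $g$ commutes with $\sigma$, for large $A_1$ the function
\[
\mathbf V(x,y)=V(x,y)+V(x,\sigma y)+V(x,\sigma x)+V(y,\sigma y)+A_1\big(W(x)+W(y)\big)
\]
satisfies $\mathcal P\mathbf V\le\gamma\mathbf V+B$ with $\gamma<1$. Its sublevel sets are compact in $\mathcal Z$, and it is integrable for $p<1/4$.

\emph{Minorization.} At each $(x,y)\in\mathcal Z$, the pairs $(\nabla^\perp\psi(x),\nabla^\perp\psi(y))$ with $\psi\in\mathcal H$ fill $\mathbb R^4$. By density and Lemma~\ref{lem:lie}, the five fields $(b_i(x),b_i(y))$ are bracket generating on $\mathcal Z$. Fix $z_*\in\mathcal Z$. By Krener's lemma, for every $z\in\mathcal Z$ there is a word whose endpoint has rank four as a function of its times. By the Rashevskii--Chow theorem, the word can be continued to end at $z_*$; see \cite{as} for both results. Subdivide it so that all its times lie in $(-1,1)$.

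As in \cite{bh}, the implicit function theorem now gives an integer $n_z$ such that, from all points near $z$, the $n_z$-step transition probability dominates a fixed multiple of Lebesgue measure on a neighborhood of $z_*$. Fix $\Lambda>2B/(1-\gamma)^2$ and cover $\{\mathbf V\le\Lambda\}$ by finitely many of the starting neighborhoods. Intersect the corresponding neighborhoods of $z_*$, and use identity steps to make the $n_z$ equal to a common $n_0$. This gives the minorization for $\mathcal P^{n_0}$.

\emph{Conclusion.} We also have $\mathcal P^{n_0}\mathbf V\le\gamma\mathbf V+B/(1-\gamma)$, so Harris' theorem applies to $\mathcal P^{n_0}$. Since $\mathcal P$ preserves integrals and does not increase the supremum norm, \eqref{harris} holds for $\mathcal P$ itself, with $\mu$ equal to Lebesgue measure. Let $|f|,|h|\le1$ and $\tilde h=h-P_1h$. Then $\tilde h\otimes\tilde h$ has integral zero, and
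\[
\E\big|\big((S_{\Phi_n}-P_1)f,h\big)\big|^2=\iint f(x)f(y)\,\mathcal P^n(\tilde h\otimes\tilde h)(x,y)\,dx\,dy\le Ce^{-cn}\iint(1+\mathbf V).
\]
This is the claim, with $\lambda=c/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{depauw} N. Depauw, ``Non unicit\'e des solutions born\'ees pour un champ de vecteurs BV en dehors d'un hyperplan,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 337, 2003.
\bibitem{lunasin} E. Lunasin, Z. Lin, A. Novikov, A. Mazzucato, and C. R. Doering, ``Optimal mixing and optimal stirring for fixed energy, fixed power, or fixed palenstrophy flows,'' \emph{J. Math. Phys.}, vol. 53, 2012.
\bibitem{yz} Y. Yao and A. Zlato\v s, ``Mixing and un-mixing by incompressible flows,'' \emph{J. Eur. Math. Soc.}, vol. 19, 2017.
\bibitem{eib} M. Emerick, J. Igraszek, and B. Bamieh, ``Fluid mixing and incompressible optimal transport,'' arXiv:2610.09235, 2026.
\bibitem{cdl} G. Crippa and C. De Lellis, ``Estimates and regularity results for the DiPerna--Lions flow,'' \emph{J. Reine Angew. Math.}, vol. 616, 2008.
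\bibitem{seis} C. Seis, ``Maximal mixing by incompressible fluid flows,'' \emph{Nonlinearity}, vol. 26, 2013.
\bibitem{ikx} G. Iyer, A. Kiselev, and X. Xu, ``Lower bounds on the mix norm of passive scalars advected by incompressible enstrophy-constrained flows,'' \emph{Nonlinearity}, vol. 27, 2014.
\bibitem{acm} G. Alberti, G. Crippa, and A. Mazzucato, ``Exponential self-similar mixing by incompressible flows,'' \emph{J. Amer. Math. Soc.}, vol. 32, 2019.
\bibitem{ez} T. M. Elgindi and A. Zlato\v s, ``Universal mixers in all dimensions,'' \emph{Adv. Math.}, vol. 356, 2019.
\bibitem{bczg} A. Blumenthal, M. Coti Zelati, and R. S. Gvalani, ``Exponential mixing for random dynamical systems and an example of Pierrehumbert,'' \emph{Ann. Probab.}, vol. 51, 2023.
\bibitem{cooperman} W. Cooperman, ``Exponential mixing by shear flows,'' arXiv:2206.14239, 2022.
\bibitem{nfs} V. Navarro-Fern\'andez and C. Seis, ``Exponential mixing by random cellular flows,'' arXiv:2502.17273, 2025.
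\bibitem{hv} P. H. Haynes and J. Vanneste, ``What controls the decay of passive scalars in smooth flows?'' \emph{Phys. Fluids}, vol. 17, 2005.
\bibitem{bz} A. Blumenthal and W. Zhang, ``Mixing and Lyapunov exponents for alternating shear flows,'' arXiv:2612.40362.
\bibitem{mathew} G. Mathew, I. Mezi\'c, S. Grivopoulos, U. Vaidya, and L. Petzold, ``Optimal control of mixing in Stokes fluid flows,'' \emph{J. Fluid Mech.}, vol. 580, 2007.
\bibitem{hlzz} W. Hu, Z. Li, Y. Zhang, and E. Zuazua, ``A structure-preserving numerical scheme for optimal control and design of mixing in incompressible flows,'' arXiv:2601.06294, 2026.
\bibitem{hlw} W. Hu, M.-J. Lai, and H.-N. Wu, ``Cellular flow control design for mixing based on the least action principle,'' arXiv:2510.22703, 2025.
\bibitem{general} ``Approximate mixing controllability by switching between two incompressible flows on general domains,'' arXiv:2612.19527, 2026.
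\bibitem{hackbusch} W. Hackbusch, \emph{Multi-Grid Methods and Applications}. Springer, 1985.
\bibitem{dkk} D. Dolgopyat, V. Kaloshin, and L. Koralov, ``Sample path properties of the stochastic flows,'' \emph{Ann. Probab.}, vol. 32, 2004.
\bibitem{bbps} J. Bedrossian, A. Blumenthal, and S. Punshon-Smith, ``Almost-sure exponential mixing of passive scalars by the stochastic Navier--Stokes equations,'' \emph{Ann. Probab.}, vol. 50, 2022.
\bibitem{as} A. Agrachev and Yu. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{ak} A. Agrachev and B. Kazandjian, ``Approximate controllability on the group of volume-preserving diffeomorphisms,'' arXiv:2601.16939, 2026.
\bibitem{bg} Y. Brenier and W. Gangbo, ``$L^p$ approximation of maps by diffeomorphisms,'' \emph{Calc. Var. Partial Differential Equations}, vol. 16, 2003.
\bibitem{hm} M. Hairer and J. C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.
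\bibitem{bh} Y. Bakhtin and T. Hurth, ``Invariant densities for dynamical systems with random switching,'' \emph{Nonlinearity}, vol. 25, 2012.
\end{thebibliography}

\end{document}
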